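\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Non-convex total variation on a graph in near-linear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total variation with non-convex unary terms can be minimized globally on any graph by lifting. With $m$ edges and $L$ labels, this takes memory of order $mL$. Kolmogorov, Pock and Rolinek avoided the lifting by repeatedly solving problems on trees, but had no guarantee on the result. We show that a global guarantee and small memory can be had together. For arbitrary unary terms on an arbitrary graph, we compute a labeling whose energy exceeds the global minimum by at most $\varepsilon$ times the total variation of a minimizer. For fixed $\varepsilon$, the algorithm performs polylogarithmically many rounds of dynamic programming on a single tree. It can be run in time $\tO(mL)$, or in memory $\tO(m)$ and time $\tO(mL^{1+\kappa})$ for any fixed $\kappa>0$. The main tool is a soft form of message passing in which the temperature of a subtree is proportional to the variation that it is allowed to contain.
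\end{abstract}

\section{Introduction}\label{sec:intro}
We study the problem
\begin{equation}
\min_{x\in\Lambda^V} f(x),\qquad f(x)=F(x)+\TV(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}w_{ij}|x_j-x_i|.
\label{eq:main}
\end{equation}
Here $(V,E)$ is a graph with $n\ge2$ nodes and $m$ edges, $\Lambda=\{\lambda_1<\dots<\lambda_L\}$ is a set of $L\ge 2$ labels, and the unary terms $f_i$ are arbitrary. This includes the problem over $\mathbb R^V$ with continuous piecewise-linear unaries: if that problem has a minimizer, it has one whose values are breakpoints. Our conventions are as follows.
\begin{itemize}
\item {\em The graph is connected, and its weights are positive integers bounded by a polynomial in $n$. Weights, labels and values $f_i(a)$ are integers of absolute value at most $W$.}
\item {\em The input is read-only, and each of its numbers can be obtained in $O(1)$ time. Memory means working memory, counted in words of $O(\log(nLW/\varepsilon))$ bits.}
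\end{itemize}
The table of unary terms need not be stored. In stereo matching, for example, $f_i(a)$ can be computed on demand from the two images. The notation $\tO$ hides powers of $\log(nLW/\varepsilon)$.

Kolmogorov, Pock and Rolinek~\cite{KPR} solve~\eqref{eq:main} on a tree by dynamic programming. On an image they couple the rows and columns by Lagrange multipliers, which needs memory proportional to the number of pixels. In their stereo experiment this comes very close to the global optimum, but the scheme has no convergence guarantee. Lifting has a guarantee and needs $L$ times more memory. We show that dynamic programming on a tree can provide both properties.

\begin{theorem}\label{th:main}
Let $\varepsilon\in(0,1)$ and $\kappa\in(0,1]$. There is a randomized algorithm which with high probability returns $x\in\Lambda^V$ such that
\begin{equation}
f(x)\le f(z)+\varepsilon\,\TV(z)\qquad\forall z\in\Lambda^V.
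\label{eq:goal}
\end{equation}
It can be implemented in either of two ways:
\begin{itemize}
\item[(a)] with $\tO(mL/\varepsilon^2)$ time and $\tO(mL)$ memory;
\item[(b)] with $\tO(mL^{1+\kappa}/\varepsilon^4)$ time and $m\cdot(\varepsilon^{-1}\log(nLW))^{O(1/\kappa)}$ memory.
\end{itemize}
Randomness is used only to build a tree that depends on the weighted graph alone. Given this tree, implementation (a) has parallel depth $\tO(1/\varepsilon^2)$.
\end{theorem}

For non-negative unaries, \eqref{eq:goal} implies a $(1+\varepsilon)$-approximation. It is stronger than that, since the unary terms do not enter the error. They need not satisfy any convexity or smoothness condition.

\paragraph{Time} For sparse graphs and fixed $\varepsilon$, bound (a) is within logarithmic factors of the time needed to read the unary terms.

\paragraph{Memory} In (b), the number of labels affects the memory only through its logarithm. Suppose, as in~\cite{KPR}, that each $f_i$ has $O(1)$ breakpoints. Then $L$ can be of order $n$, and lifting takes memory of order $mn$. For fixed $\varepsilon$ and $\kappa$, our memory is near-linear in the size of the input.

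\subsection{Related work}
\paragraph{Lifting} Ishikawa~\cite{Ishikawa} reduced~\eqref{eq:main} to a minimum cut in a directed network of size $\Theta(mL)$. Continuous and first-order versions appear in~\cite{PCBC,CP}. With the algorithm of~\cite{Chen}, the reduction gives an exact solution in time $(mL)^{1+o(1)}$ for polynomially bounded data. Ajanthan et al.~\cite{AHS} lower the memory for general submodular pairwise terms from $O(mL^2)$ to $O(mL)$. All these methods keep data for every pair of a node and a label.

\paragraph{Methods with less memory} Sublabel-accurate relaxations~\cite{Sublabel} use fewer labels and convexify the unaries between them, so their error depends on the unaries. Expansion moves~\cite{BVZ} need $O(m)$ memory, and their guaranteed factor for equally spaced labels is $O(L)$. Moves arranged along a hierarchy of labels achieve $O(\log L)$~\cite{KK}. We know of no earlier polynomial-time approximation scheme for~\eqref{eq:main} whose memory is near-linear in $m$ and polylogarithmic in $L$.

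\paragraph{Tree solvers} The algorithms of~\cite{KPR} were extended to piecewise-quadratic terms in~\cite{KAP}. They also serve as preconditioners for {\em convex} problems on general graphs~\cite{Ye}.

\paragraph{Ideas that we use} Trees that approximate all cuts of a graph go back to R\"acke~\cite{Racke}. Sherman~\cite{Sherman} and Kelner et al.~\cite{KLOS} showed that a coarse approximation of this kind yields a $(1+\varepsilon)$-approximate undirected maximum flow, by optimizing a potential that is smooth in the maximum norm. We follow their strategy. Their potential does not apply here, because the lifted network is directed and its capacities involve the unaries.

Our main contribution is a replacement for that potential (Sec.~\ref{sec:tree}). Soft message passing is a standard way to smooth a dual decomposition~\cite{JGK}, and temperatures that vary over a decision tree occur in the dilated entropies of~\cite{Hoda}. The new step is to let the dynamic program choose the temperatures, by distributing a budget of total variation. The outer loop is the Frank--Wolfe method~\cite{FW,Jaggi}. The recomputation in Sec.~\ref{sec:memory} follows the ideas of checkpointing~\cite{Griewank} and crossing sequences~\cite{HU}.

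\subsection{Applications}
Sec.~\ref{sec:applications} gives an explicit tree for image grids, which makes the algorithm deterministic. It also treats the truncated regularizer of~\cite{KPR} with a common threshold. That problem is NP-hard on general graphs, and we obtain a $(4+\varepsilon)$-approximation within the memory bound (b). Our results are asymptotic. The logarithmic factors are large, and we do not claim a practical saving for a few hundred labels.

\section{Preliminaries}\label{sec:prelim}
Edges are oriented arbitrarily. For $X\subseteq V$, let $c(X)$ be the weight of the edges between $X$ and $V\setminus X$. For $t\in[L-1]=\{1,\dots,L-1\}$ put $w_{ij}(t)=w_{ij}(\lambda_{t+1}-\lambda_t)$. Let $x_i^t=1$ if $x_i>\lambda_t$, and $x_i^t=0$ otherwise. Then
\begin{equation}
\TV(x)=\sum_{(i,j)\in E}\sum_t w_{ij}(t)\,|x_j^t-x_i^t|.
\label{eq:coarea}
\end{equation}
For a family of unary terms $g=(g_i)$ we write $g(x)=\sum_i g_i(x_i)$, summing over the nodes on which $x$ is defined.

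\paragraph{Multipliers} A {\em flow} is an array $p$ with $|p_{ij}(t)|\le w_{ij}(t)$. It defines unary terms
$$
U^p_i(a)=\sum_{t:\lambda_t<a}\Big(\sum_{(k,i)\in E}p_{ki}(t)-\sum_{(i,j)\in E}p_{ij}(t)\Big),
$$
which take the place of the linear multipliers in~\cite{KPR}. They satisfy
\begin{align}
U^p(x)=\sum_{(i,j)\in E}\sum_t p_{ij}(t)(x^t_j-x^t_i)&\le\TV(x),\label{eq:weak}\\
\Big|\sum_{i\in X}\big(U_i^p(a)-U_i^p(b)\big)\Big|&\le c(X)\,|a-b|\qquad\forall X\subseteq V,\ a,b\in\Lambda.\label{eq:lip}
\end{align}
Inequality~\eqref{eq:lip} holds because the edges inside $X$ cancel.

\paragraph{Rounding} A {\em profile} is an array $u$ with $1\ge u_i(1)\ge\dots\ge u_i(L-1)\ge0$ for each $i$. The profile of a random labeling $x$ is $u_i(t)=\E\, x_i^t$. Define
$$
\bar f(u)=\sum_i\Big[f_i(\lambda_1)+\sum_t\big(f_i(\lambda_{t+1})-f_i(\lambda_t)\big)u_i(t)\Big]+\sum_{(i,j)\in E}\sum_t w_{ij}(t)|u_j(t)-u_i(t)|.
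$$
For $\theta\in[0,1)$, let $x(\theta)$ be the labeling in which $x_i^t(\theta)=1$ exactly when $u_i(t)>\theta$. By~\eqref{eq:coarea}, $\bar f(u)=\int_0^1f(x(\theta))\,d\theta$. More generally, the mean of $f(x(\theta))$ over $[\theta_1,\theta_2)$ is the value of $\bar f$ at $(u-\theta_1)/(\theta_2-\theta_1)$, clipped to $[0,1]$.

Suppose that all entries of $u$ are multiples of $2^{-\nu}$. Halve the interval $[0,1)$ a total of $\nu$ times, always keeping the half with the smaller mean. On the final interval $x(\theta)$ is constant. Thus $2\nu$ evaluations of $\bar f$ give a labeling with energy at most $\bar f(u)$.

\paragraph{Hierarchies} A {\em hierarchy} is a rooted tree with leaf set $V$ in which every inner node has two children. We denote its root by $r$, its height by $h$, the parent of $v$ by $v^+$, and the set of leaves below $v$ by $V_v$. Put $c_v=c(V_v)$, which is a positive integer for $v\ne r$. The hierarchy has {\em quality} $\alpha\ge1$ if every $x\in\mathbb R^V$ has an extension $\xi$ to all tree nodes with
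\begin{equation}
T(\xi):=\sum_{v\ne r}c_v|\xi_v-\xi_{v^+}|\le\alpha\,\TV(x).
\label{eq:quality}
\end{equation}
For $x\in\Lambda^V$ we may take all values of $\xi$ in $\Lambda$. To see this, first clip $\xi$ to $[\lambda_1,\lambda_L]$. Then move all nodes sharing a value outside $\Lambda$ together, until they meet a label or another value of $\xi$. The function $T$ is affine along this move, so one of the two directions does not increase it. Repeating this removes all values outside $\Lambda$.

The following is a form of the results of~\cite{RST,Peng}; see Appendix~\ref{app:hierarchy}.
\begin{proposition}\label{prop:hierarchy}
A hierarchy with $\alpha=O(\log^4n)$ and $h=O(\log^2n)$ can be computed, with high probability, in $m\log^{O(1)}n$ time and memory.
\end{proposition}

\paragraph{Soft minimum} For $\tau>0$ and a list $y_1,\dots,y_Q$, let
$$
y=\smin_\tau\{y_k\}=-\tau\ln\sum_k e^{-y_k/\tau},\qquad \pi_k=e^{(y-y_k)/\tau}.
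$$
The $\pi_k$ form a probability distribution, and $\sum_k\pi_ky_k-y$ is $\tau$ times its entropy. Hence
\begin{equation}
y\le\min_k y_k,\qquad \sum_k\pi_ky_k\le y+\tau\ln Q.
\label{eq:soft0}
\end{equation}
If the $y_k$ depend smoothly on a real parameter, differentiation gives
\begin{equation}
y'=\sum_k\pi_ky_k',\qquad y''=\sum_k\pi_ky_k''-\frac1\tau\Var_\pi(y_k').
\label{eq:soft1}
\end{equation}
We use $\tau=0$ only for lists of identical terms. In that case $y=y_1$ and $\pi_1=1$.

\section{Dynamic programming with budgets}\label{sec:tree}
Fix a hierarchy. Minimizing $F+T$ on it is the tree problem solved in~\cite{KPR}, and it approximates~\eqref{eq:main} with a loss of a factor $\alpha$ in the regularizer. We will remove this loss by optimizing over multipliers $U^p$. For this we need a tree solver whose value is both accurate and smooth in $p$.

Soft minima at one common temperature $\tau$ do not give good enough bounds. Over labelings of total variation at most $S$, their error is bounded by $\tau n\ln L$ and their curvature by $S^2/\tau$. The product of these bounds governs the number of iterations, and it contains a factor $n$. We instead give each subtree a budget of variation and a temperature proportional to that budget. The budgets on one level sum to at most $S$, so error and curvature grow only with the height.

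\paragraph{Budgets} Let $\beta=\lceil\log_2h\rceil+2$. Let $B$ consist of the numbers $j2^k\le12\alpha mW^2$ with integers $0\le j\le2^\beta$ and $k\ge0$. Rounding a non-negative integer up to a number of the form $j2^k$ multiplies it by at most $1+2^{1-\beta}\le1+\frac1{2h}$. We set
$$
J=|B|=O(h\log(\alpha nW)),\qquad Q=2J^2L,\qquad D=2h+1.
$$

\paragraph{Cells} For $v\ne r$, an integer $\rho>0$ and $o\in\{0,1\}$, partition $\Lambda$ into intervals, called {\em cells}, according to the value of $\lfloor c_va/\rho+o/2\rfloor$. For $\rho=0$ the cells are single labels. Let $I_{v,\rho,o}(a)$ be the cell containing $a$. Then
\begin{align}
b\in I_{v,\rho,o}(a)\quad&\Longrightarrow\quad c_v|a-b|\le\rho,\label{eq:cell1}\\
2c_v|a-b|\le\rho\quad&\Longrightarrow\quad b\in I_{v,\rho,o}(a)\text{ for some }o.\label{eq:cell2}
\end{align}
The second implication holds because a half-open interval of length at most $\frac12$ contains at most one multiple of $\frac12$.

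\paragraph{Messages} Fix $\delta>0$, a positive budget $S\in B$ and unary terms $g$. For $s\in B$ and $a\in\Lambda$, set $\widehat M_i(s,a)=g_i(a)$ at each leaf $i$. The other messages are defined from the leaves upward:
\begin{subequations}\label{eq:messages}
\begin{align}
M_v(s,a)&=\smin_{\delta s}\big\{\widehat M_v(s',b)\ :\ s'\le s,\ o\in\{0,1\},\ b\in I_{v,s-s',o}(a)\big\},\label{eq:edge}\\
\widehat M_v(s,a)&=\smin_{\delta s}\big\{M_{v_1}(s_1,a)+M_{v_2}(s_2,a)\ :\ s_1+s_2\le s\big\},\label{eq:node}\\
\Psi_S(g)&=\smin_{\delta S}\big\{\widehat M_r(S,a)\ :\ a\in\Lambda\big\}.\label{eq:root}
\end{align}
\end{subequations}
All budgets range over $B$. In~\eqref{eq:edge} we have $v\ne r$, and in~\eqref{eq:node} the nodes $v_1,v_2$ are the children of $v$. We call each of these numbers an {\em entry}, and the terms in its list its {\em options}. An entry has at most $Q$ options. An entry with $s=0$, and each of its options, equals $\sum_{i\in V_v}g_i(a)$.

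Every entry at $v$ generates a random labeling of $V_v$. We pick an option with the probabilities $\pi$ of the soft minimum, and continue independently from the one or two entries in that option. On reaching $\widehat M_i(s,a)$ at a leaf, we set $x_i=a$. A labeling is {\em reachable} from an entry if some choice of options produces it. Reachability does not depend on $g$.

The next two lemmas are proved in Sec.~\ref{sec:cover} and~\ref{sec:smooth}.

\begin{lemma}\label{lem:cover}
Every non-constant $z\in\Lambda^V$ is reachable from $\Psi_S$ for some $S\in B$ with $1\le S\le6\alpha\TV(z)$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $x$ be the random labeling generated by $\Psi_S(g)$.
\begin{itemize}
\item[(a)] $\Psi_S(g)\le g(z)$ for every reachable $z$, and $\E\,g(x)\le\Psi_S(g)+\delta DS\ln Q$.
\item[(b)] For every flow $q$ and every $\gamma\in\mathbb R$,
$$
\Psi_S(g+\gamma U^q)\ \ge\ \Psi_S(g)+\gamma\,\E\,U^q(x)-\frac{\gamma^2DS}{2\delta}.
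$$
\end{itemize}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{sec:cover}
Let $\xi$ be an extension of $z$ that satisfies~\eqref{eq:quality} and has values in $\Lambda$. Write $\lceil y\rceil_B$ for $y$ rounded up to the form $j2^k$. Put $\hat s_i=0$ at the leaves, and define
$$
s_v=\big\lceil\hat s_v+2c_v|\xi_v-\xi_{v^+}|\big\rceil_B,\qquad \hat s_v=\lceil s_{v_1}+s_{v_2}\rceil_B,\qquad S=\hat s_r.
$$
There are at most $2h$ roundings on a path from a leaf to the root. Therefore
$$
S\le\big(1+\tfrac1{2h}\big)^{2h}\cdot2T(\xi)\le6\alpha\TV(z)\le12\alpha mW^2.
$$
All the budgets above are at most $S$, so they belong to $B$. Since $z$ is not constant, $S\ge2T(\xi)\ge1$.

In~\eqref{eq:root} choose the label $\xi_r$. At $\widehat M_v(\hat s_v,\xi_v)$ choose the pair $(s_{v_1},s_{v_2})$. At $M_v(s_v,\xi_{v^+})$ choose $\widehat M_v(\hat s_v,\xi_v)$, which is an option by~\eqref{eq:cell2}. These choices produce $z$. \qed

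\subsection{Proof of Lemma~\ref{lem:smooth}}\label{sec:smooth}
We regard $\Psi_S$ as an entry with node $r$, budget $S$ and an arbitrary label. Give the entries $\widehat M_i$ at the leaves depth $0$. The depth of any other entry is one more than the largest depth of an entry in its options. Thus $\Psi_S$ has depth at most $D$.

Evaluate all entries for the unary terms $g_\gamma=g+\gamma U^q$, and let primes denote derivatives in $\gamma$. Consider an entry $y$ with node $v$, budget $s$, label $a$ and depth $d$. Let $x$ be its random labeling and let $z$ be reachable from it. We claim that for all $\gamma$
\begin{gather}
\Big|U^q(z)-\sum_{i\in V_v}U_i^q(a)\Big|\le s,\label{eq:ind1}\\
y\le g_\gamma(z),\qquad \E\,g_\gamma(x)\le y+\delta ds\ln Q,\label{eq:ind2}\\
y'=\E\,U^q(x),\qquad y''\ge-ds/\delta.\label{eq:ind3}
\end{gather}
We use induction on $d$. If $d=0$ or $s=0$, only the constant labeling $a$ is reachable and $y$ is its cost, so the claims hold. Now let $d,s>0$. Note that the budgets of the entries in any one option sum to at most $s$.

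\paragraph{Proof of~\eqref{eq:ind1}} For an entry~\eqref{eq:node}, add the inequalities of the two children. For an entry~\eqref{eq:edge}, suppose $z$ comes from $\widehat M_v(s',b)$. Then $U^q(z)$ is within $s'$ of $\sum_{i\in V_v}U_i^q(b)$. By~\eqref{eq:lip} and~\eqref{eq:cell1}, replacing $b$ with $a$ changes this sum by at most $c_v|a-b|\le s-s'$. For~\eqref{eq:root}, the sum does not depend on the label, because $c(V)=0$.

\paragraph{Proof of~\eqref{eq:ind2}} By induction, an option $y_k$ is at most the cost of every labeling reachable through it. Also by induction, the expected cost of $x$ given this option is at most $y_k+\delta(d-1)s\ln Q$. Now apply~\eqref{eq:soft0} with $\tau=\delta s$.

\paragraph{Proof of~\eqref{eq:ind3}} By induction, $y_k'$ is the expectation of $U^q(x)$ given option $k$. The formula for $y'$ follows from~\eqref{eq:soft1}. By~\eqref{eq:ind1}, all the numbers $y_k'$ lie within $s$ of the same number $\sum_{i\in V_v}U_i^q(a)$. Their variance is therefore at most $s^2$. Since $y_k''\ge-(d-1)s/\delta$, we obtain from~\eqref{eq:soft1}
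$$
y''\ge-\frac{(d-1)s}{\delta}-\frac{s^2}{\delta s}=-\frac{ds}{\delta}.
$$

Part (a) is~\eqref{eq:ind2} for $\Psi_S$ at $\gamma=0$. Part (b) follows from~\eqref{eq:ind3} by Taylor's formula. \qed

\section{General graphs}\label{sec:general}
For each budget $S$, we maximize $\Psi_S(F+U^p)$ over flows $p$ by the Frank--Wolfe method. The procedure is given in Algorithm~\ref{alg:main}. Its parameters are
$$
\eta=\frac{\varepsilon}{18\alpha},\qquad\delta=\frac{\eta}{D\lceil\ln Q\rceil},\qquad K=\Big\lceil\frac{8D}{\delta\eta}\Big\rceil=O\Big(\frac{\alpha^2h^2\log Q}{\varepsilon^2}\Big),\qquad\zeta=\frac{\eta}{2nLW+4mW^2}.
$$

\begin{algorithm}[!h]
\caption{Non-convex total variation on a graph}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each positive $S\in B$}
\STATE set $p^0=0$
\FOR{$k=0,\dots,K-1$}
\STATE compute a profile $u^k$ that is entrywise within $\zeta$ of the profile of the random labeling generated by $\Psi_S(F+U^{p^k})$
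\STATE set $q^k_{ij}(t)=w_{ij}(t)\,\sign\big(u^k_j(t)-u^k_i(t)\big)$
\STATE set $p^{k+1}=p^k+\gamma_k(q^k-p^k)$, where $\gamma_k=2/(k+2)$
\ENDFOR
\ENDFOR
\STATE among all computed profiles, round the one with the smallest $\bar f$ (Sec.~\ref{sec:prelim})
\STATE return the better of this labeling and the best constant labeling
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:correct}
The output of Algorithm~\ref{alg:main} satisfies~\eqref{eq:goal}.
\end{proposition}
\begin{proof}
Constant labelings $z$ are covered by line 10. For any other $z$, take $S$ from Lemma~\ref{lem:cover} and consider the inner loop for this $S$. Every $p^k$ is a flow. Put
$$
\psi_k=\Psi_S(F+U^{p^k}),\qquad G_k=\E_k\big[U^{q^k}(x)-U^{p^k}(x)\big],\qquad\Phi=\min_{k<K}(\psi_k+G_k),
$$
where $\E_k$ refers to the random labeling generated by $\psi_k$.

Apply Lemma~\ref{lem:smooth}(b) to the flow $(q^k-p^k)/2$ with $\gamma=2\gamma_k$. Writing $A=2DS/\delta$, we get
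$$
\psi_{k+1}\ge\psi_k+\gamma_kG_k-\gamma_k^2A.
$$
Since $G_k\ge\Phi-\psi_k$, the numbers $e_k=\Phi-\psi_k$ satisfy $e_{k+1}\le(1-\gamma_k)e_k+\gamma_k^2A$ for $k<K$. We have $e_1\le A$ because $\gamma_0=1$. If $e_k\le4A/(k+2)$, then
$$
e_{k+1}\le\frac{4A(k+1)}{(k+2)^2}\le\frac{4A}{k+3}.
$$
Hence $e_K\le4A/K\le\eta S$. By Lemma~\ref{lem:smooth}(a) and~\eqref{eq:weak}, $\psi_K\le F(z)+U^{p^K}(z)\le f(z)$. Therefore $\Phi\le f(z)+\eta S$.

Let $k$ attain the minimum in $\Phi$. The second inequality of Lemma~\ref{lem:smooth}(a) gives
\begin{equation}
\E_k\big[F(x)+U^{q^k}(x)\big]\le\psi_k+\delta DS\ln Q+G_k\le f(z)+2\eta S.
\label{eq:last}
\end{equation}
With $q^k$ fixed, the left-hand side is an affine function of the profile of $x$. The absolute values of its coefficients sum to at most $2nLW+4mW^2$. By the choice of $q^k$, its value at $u^k$ is $\bar f(u^k)$. So $\bar f(u^k)$ differs from the left-hand side of~\eqref{eq:last} by at most $\eta$. As $1\le S\le6\alpha\TV(z)$, we conclude that
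$$
\bar f(u^k)\le f(z)+3\eta S\le f(z)+\varepsilon\TV(z).
$$
Rounding does not increase this value.
\end{proof}

We now implement the algorithm with the hierarchy of Proposition~\ref{prop:hierarchy}. Then $\alpha$, $h$ and $J$ are $\tO(1)$, and $K=\tO(\varepsilon^{-2})$.

\subsection{Stored messages: near-linear time}\label{sec:time}
The terms $U^p_i$ are prefix sums over the labels and take $O(mL)$ operations. The same bound holds for lines 5 and 6 and for an evaluation of $\bar f$. It remains to describe line 4.

\paragraph{Upward pass} Update~\eqref{eq:node} is carried out separately for each label. For~\eqref{eq:edge}, we first compute for each triple $(s,s',o)$ and each cell $I$ of its partition the value
$$
N_v(s,s',o,I)=\smin_{\delta s}\{\widehat M_v(s',b):b\in I\}.
$$
Then $M_v(s,a)$ is the soft minimum, at temperature $\delta s$, of $N_v(s,s',o,I_{v,s-s',o}(a))$ over $(s',o)$. The cells of one triple partition $\Lambda$, so each node takes $O(J^3L)$ operations in total.

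\paragraph{Downward pass} We compute the probability with which the random process visits each entry, starting from~\eqref{eq:root}. For~\eqref{eq:node} this is again done separately for each label. The choice in~\eqref{eq:edge} can be made in two stages:
\begin{itemize}
\item pick $(s',o)$, and with it the cell $I$ of $a$, with probability $e^{(M_v(s,a)-N_v(s,s',o,I))/(\delta s)}$;
\item pick $b\in I$ with probability $e^{(N_v(s,s',o,I)-\widehat M_v(s',b))/(\delta s)}$.
\end{itemize}
The second stage depends on $a$ only through $I$. We therefore add up the probability that enters each cell, and then distribute it over the labels of the cell. (For $s=0$ the choice is deterministic.) This also takes $O(J^3L)$ operations per node. At a leaf $i$, summing over budgets gives the distribution of $x_i$, and suffix sums give the profile.

The following statement is proved in Appendix~\ref{app:precision}.
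\begin{proposition}\label{prop:precision}
Line 4 can be carried out in this way with fixed-point numbers of $\nu=O(\log(nLW/\varepsilon))$ bits.
\end{proposition}
The flows are stored exactly, since $k(k+1)p^k$ is integral. The $JK$ iterations and the rounding thus take $\tO(mL/\varepsilon^2)$ time and $\tO(mL)$ memory. Each iteration consists of $O(h)$ rounds of independent sums, soft minima and prefix sums, so it has depth $\tO(1)$. This proves Theorem~\ref{th:main}(a) and the depth bound.

\subsection{Recomputed messages: near-linear memory}\label{sec:memory}
We can now store neither the messages nor the flows. We will keep them at a few labels only, and recompute the rest when they are needed.

A {\em scan program} consists of $P\ge2$ passes, each of which visits the positions $1,\dots,L$ in increasing or in decreasing order. At position $t$, pass $j$ computes a {\em slice} $Z_j(t)$ of $\omega$ words. This slice is a deterministic function of $j$, $t$, the read-only input, $Z_{j-1}(t)$, and the slice that pass $j$ computed just before. Slices that do not exist are taken to be empty. One step takes time $\sigma\ge\omega$ and memory $O(\omega)$. The output is the last slice of the last pass.

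\begin{lemma}\label{lem:scan}
Let $R\ge2$ be an integer and $d=\lceil\log_RL\rceil$. The output of a scan program can be computed in $O(\sigma LP^{d+1})$ time and $O(\omega PRd)$ memory.
\end{lemma}
\begin{proof}
For an interval $I$ of positions, the {\em entering slice} of a pass is the last slice it computes before reaching $I$. Its {\em leaving slice} is the last one it computes in $I$. We define a procedure ${\tt Run}(I,j)$, which is given the entering slices of passes $1,\dots,j$ and returns the leaving slice of pass $j$.

If $I=\{t\}$, it computes $Z_1(t),\dots,Z_j(t)$ directly. Otherwise it divides $I$ into at most $R$ intervals of length at most $\lceil|I|/R\rceil$. For $k=1,\dots,j$ it visits these parts $I'$ in the direction of pass $k$, calls ${\tt Run}(I',k)$, and stores the result. Each slice needed for this call is either an entering slice of $I$ or a leaving slice of a neighbor of $I'$ that has already been stored. The last call returns the required slice. The output of the program is ${\tt Run}([L],P)$.

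The recursion has depth at most $d$, and an active call stores $O(PR)$ slices. A call makes at most $P$ calls on each of its parts. So there are at most $LP^d$ calls on single positions, each of at most $P$ steps. Every other call makes at least two recursive calls, and entering slices are passed by reference. The remaining work is therefore within the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
We write the implementation of Sec.~\ref{sec:time} as a scan program. The slice at position $t$ holds:
\begin{itemize}
\item the current flow, the current profile and the best profile so far, all at index $t$;
\item the terms $U_i^p$, the messages and the visiting probabilities at label $\lambda_t$;
\item the values and probabilities of the cells containing $\lambda_t$, and $O(n)$ running totals.
\end{itemize}
Thus $\omega$ and $\sigma$ are $\tO(m)$.

A prefix or suffix sum is one pass. A sum or soft minimum over each cell takes two passes. The first accumulates, restarting at each cell boundary. The second runs in the opposite direction and copies the total to all labels of the cell. All nodes on one level of the hierarchy and all triples $(s,s',o)$ share these passes.

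Global quantities are obtained and distributed in the same way, by treating $\Lambda$ as one cell. This covers $\Psi_S$, the values of $\bar f$, the decisions made in rounding, and the best constant labeling. A final pass counts, for each $i$, the indices $t$ with $u_i(t)>\theta$, so that the last slice contains the output. All remaining operations involve a single position.

Altogether $P=O(JKh+\nu)=\tO(\varepsilon^{-2})$. The fixed-point arithmetic is deterministic, so recomputation reproduces every number exactly, including the signs in line 5. Apply Lemma~\ref{lem:scan} with $R=\lceil P^{1/\kappa}\rceil$. Then
$$
P^d\le P\cdot L^{\log P/\log R}\le PL^\kappa.
$$
The time is $\tO(mP^2L^{1+\kappa})$ and the memory is $\tO(mP^{1+1/\kappa})$, as claimed.
\end{proof}

\subsection{Extension to label-dependent weights}\label{sec:extension}
Suppose that the pairwise part of $f$ is given by the right-hand side of~\eqref{eq:coarea} with smaller integer weights $0\le w'_{ij}(t)\le w_{ij}(t)$. Use $w'$ in $\bar f$ and in line 5, and keep the hierarchy built for $w$. The iterates are still flows for $w$, so Lemma~\ref{lem:smooth} applies. They also satisfy $|p_{ij}(t)|\le w'_{ij}(t)$, which gives $F(z)+U^p(z)\le f(z)$. The proof of Proposition~\ref{prop:correct} is otherwise unchanged. Theorem~\ref{th:main} therefore holds for this energy, with the error $\varepsilon\TV(z)$ measured by the original weights $w$.

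\section{Application examples}\label{sec:applications}
\subsection{Image grids}
Take a square grid with unit weights whose side is a power of two. Build a hierarchy by repeatedly halving each box across a longest side. Its height is $h=\log_2n$.

\begin{proposition}
This hierarchy has quality $4\log_2n$.
\end{proposition}
\begin{proof}
Let $\xi_v$ be the mean of $x$ on $V_v$. Consider a box $V_v$ of size $a\times b$, with $a\in\{b,2b\}$, that is split into two boxes of size $\frac a2\times b$. Let $\TV_v$ be the variation of $x$ inside it. The box has $b$ lines of length $a$. On each of them, the means of the two halves differ by at most the variation along that line. Thus $|\xi_{v_1}-\xi_{v_2}|\le\TV_v/b$.

The value $\xi_v$ is the midpoint of $\xi_{v_1}$ and $\xi_{v_2}$, and $c_{v_1},c_{v_2}\le a+2b\le4b$. The two children therefore contribute at most $4\TV_v$ to $T(\xi)$. Boxes on one level are disjoint, so $T(\xi)\le4h\TV(x)$.
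\end{proof}

For other weights the same tree has quality $4(w_{\max}/w_{\min})\log_2n$. On such grids with a bounded ratio of weights, Theorem~\ref{th:main} is thus deterministic and does not rely on~\cite{RST,Peng}.

\subsection{Truncated total variation}
Let $f_i\ge0$, let $C\le W$ be a positive integer, and consider
$$
f^C(x)=F(x)+\sum_{(i,j)\in E}d_{ij}(x),\qquad d_{ij}(x)=w_{ij}\min\{|x_j-x_i|,C\}.
$$
Gupta and Tardos~\cite{GT} approximate the minimum within a factor of $4$ by local search, where each move is a lifted minimum cut. (Linear programming gives $2+\sqrt2$~\cite{CKNZ}.) The guarantee~\eqref{eq:goal} is strong enough to replace the exact cuts in their argument.

\begin{corollary}
Given the hierarchy of Proposition~\ref{prop:hierarchy}, a random labeling $x$ with $\E f^C(x)\le(4+\varepsilon)\min f^C$ can be computed in $\tO(mL^{2+\kappa}/\varepsilon^4)$ time, within the memory bound of Theorem~\ref{th:main}(b).
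\end{corollary}
\begin{proof}
Let $x^*$ be a minimizer. We start from the best constant labeling. It is optimal if $f^C(x^*)=0$, so assume $f^C(x^*)\ge1$.

In one round we have a labeling $x$. We partition the integers into windows $[y,y+C)$ with a uniformly random offset. At most $L$ windows contain labels. For each of them we form an auxiliary problem, whose labels are those of the window and an extra label $y-C$ meaning ``keep $x_i$''. Its energy $H_y(z)$ is the sum of three parts:
\begin{itemize}
\item the unary costs of the resulting labeling;
\item $\TV(z)$, with the extra label placed at $y-C$;
\item $d_{ij}(x)$ for every edge whose two ends are kept.
\end{itemize}
This is an upper bound on $f^C$ of the resulting labeling.

If $k_i\in\{0,1\}$ indicates that $i$ is kept, then $k_ik_j=\frac12(k_i+k_j-|k_i-k_j|)$. So the third part adds unary terms and lowers $w_{ij}(1)\ge w_{ij}C$ by $d_{ij}(x)/2\le w_{ij}C/2$. After multiplying by $2$, Sec.~\ref{sec:extension} applies. We solve all the auxiliary problems with accuracy $\varepsilon'=\varepsilon/5$, and move to the best result if it improves on $x$. The windows are disjoint, so a round takes $\tO(mL^{1+\kappa}/\varepsilon^4)$ time.

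Let $z^y$ give node $i$ the label $x^*_i$ if this lies in window $y$, and keep $x_i$ otherwise. Every node moves in exactly one $z^y$, and every edge has a moving end in at least one. Hence
\begin{equation}
\sum_y\big[f^C(x)-H_y(z^y)-\varepsilon'\TV(z^y)\big]\ \ge\ f^C(x)-F(x^*)-(1+\varepsilon')\sum_y\TV(z^y).
\label{eq:moves}
\end{equation}
Consider an edge with $\ell=|x_j^*-x_i^*|$. If both ends lie in one window, which requires $\ell<C$, it contributes $w_{ij}\ell$ to the last sum. They lie in different windows with probability $\min\{\ell,C\}/C$. The edge then contributes $w_{ij}(2C+o_i+o_j)$, where $o_i,o_j$ are the distances of $x_i^*,x_j^*$ from the left ends of their windows. The conditional mean of $o_i+o_j$ is $C-1$. The expected contribution of the edge is therefore at most $4d_{ij}(x^*)$.

By~\eqref{eq:goal}, a round lowers $f^C$ by at least $1/L$ times the left-hand side of~\eqref{eq:moves}. Writing $\Delta=\E f^C(x)-4(1+\varepsilon')f^C(x^*)$, a round thus replaces $\Delta$ by at most $(1-1/L)\Delta$. After $O(L\log(nW/\varepsilon))$ rounds we have $\Delta\le\varepsilon'\le\varepsilon'f^C(x^*)$.
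\end{proof}

\section{Conclusion}
Non-convex total variation on any graph can be minimized to any fixed relative accuracy by polylogarithmically many rounds of message passing on one tree. Because there are so few rounds, and each consists of scans over the labels, the lifted problem never has to be stored. This gives a global guarantee together with the memory requirement aimed at in~\cite{KPR}, up to logarithmic factors.

Two questions remain open. Our memory is polynomial in $1/\varepsilon$, and we do not know whether an exact minimizer can be found in polynomial time and near-linear memory. We also do not know whether the logarithmic factors can be reduced far enough for use on real images.

\appendix
\section{Proof of Proposition~\ref{prop:hierarchy}}\label{app:hierarchy}
We use the following theorem of R\"acke, Shah and T\"aubig~\cite{RST}, with the running time obtained by Peng~\cite{Peng}.

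{\em For a graph with polynomially bounded weights, one can compute in $m\log^{O(1)}n$ time a rooted tree of height $O(\log n)$ with leaf set $V$ that has the following property with high probability. If the edge above $v$ is given weight $c(V_v)$, then every $X\subseteq V$ can be separated from $V\setminus X$ by tree edges of total weight at most $\alpha\,c(X)$, where $\alpha=O(\log^4n)$.}

This is~\eqref{eq:quality} for indicator vectors. Any $x$ is a constant plus a non-negative combination of the indicators of its upper level sets, and $\TV$ is additive over this decomposition. Take the same combination of their extensions. It satisfies~\eqref{eq:quality} by the triangle inequality.

Next, suppress the nodes with one child, which does not increase $T$. Replace each node with more than two children by a balanced binary tree. Give the new nodes the value of the node they replace, so that $T$ is unchanged. The height becomes $O(\log^2n)$. The numbers $c_v$ are found in $O(mh)$ time by following the tree path of each edge. The memory used is bounded by the running time. \qed

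\section{Proof of Proposition~\ref{prop:precision}}\label{app:precision}
By~\eqref{eq:ind2}, all entries are bounded in absolute value by a polynomial in $nLW/\varepsilon$. The same then holds for the cell values. It remains to bound the number of fractional bits. Let every elementary operation have absolute error at most $\iota$. The inputs $f_i(a)+U_i^{p^k}(a)$ are known exactly and are rounded once, so errors do not carry over between iterations.

\paragraph{Messages} At a fixed temperature the soft minimum is associative, so we evaluate it two terms at a time. It is also $1$-Lipschitz in the maximum norm. The error at a node is therefore at most the sum of the errors at its children plus $O(Q\iota)$. All entries and cell values thus have error $O(nQ\iota)$.

\paragraph{Probabilities} For $s=0$ the choices are deterministic. Every other transition probability has the form $e^{(y-y_k)/(\delta s)}$ with $y\le y_k$ and $s\ge1$. We replace a positive computed exponent by $0$, and obtain a non-negative number with error $\iota'=O(nQ\iota/\delta)$.

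Along a path from the root to a leaf, the random process is a Markov chain with $O(h)$ steps. Each step has at most $Q$ states, and each state has at most $Q$ choices. An $\ell_1$ error $e$ in the distribution before a step becomes at most $e+(1+e)Q\iota'+Q^2\iota$ after it. The distribution at each leaf therefore has $\ell_1$ error $O(hQ^2\iota')$, provided this bound is below $1$.

The computed probabilities are non-negative and their suffix sums are exact. After clipping at $1$, these sums form a profile with entrywise error $O(hnQ^3\iota/\delta)$. This is at most $\zeta$ for some $\iota=(nLW/\varepsilon)^{-O(1)}$. Exponentials and logarithms can be evaluated to this accuracy in $\tO(1)$ time. \qed

\end{document}
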